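# One Binary Instrument for Any Number of Simultaneous Equations: Generic Identification and Local Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J\ge2$ nonparametric simultaneous equations with additive, mutually dependent errors and a unique equilibrium. The only exogenous variable is a binary instrument independent of the errors. For every sufficiently smooth system and almost every positive smooth error density, in a sense made precise, we characterize the identified set and give a rank condition for global identification. The condition can hold for all equations even when the instrument only shifts the intercept of one. Under generic nondegeneracy conditions and smoothness $s\ge s_0(J)$, the local minimax rate for a structural contrast between nearby points is $n^{-1/2}$ if $J=2$, $(\log n/n)^{1/2}$ if $J=3$, and $n^{-s/(2s+J-3)}$ if $J\ge4$. These rates are faster than those of a regression with equally many exogenous regressors. An iterative estimator attains them and, with undersmoothing, yields valid confidence intervals.

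## 1. Introduction

Instrumental variables were invented for quantities that determine one another, such as prices and outputs. The classical order condition asks for as many excluded instruments as endogenous regressors. Yet the exogenous variation at hand is often a single policy change or randomized offer.

This paper asks what one such variable reveals about the system

$$
Y_j=\varphi_{j,W}(Y_{-j})+U_j,\quad j=1,\dots,J,\qquad (U_1,\dots,U_J)\perp W,\quad W\in\{0,1\}. \tag{1.1}
$$

Each equation has $d=J-1$ endogenous regressors. The functions $\varphi_{j,w}$ and the joint density $g$ of the errors are unknown.

Our starting point is Centorrino, Fève and Florens (2019). Following Dunker et al. (2014), they treat a single equation with a discrete instrument independent of its error. They obtain local identification from a conditional completeness assumption, and convergence rates for a Landweber–Fridman (LF) iteration. They stress that their approach permits feedback from the outcome to the regressors. However, their inverse problem is ill-posed, and in their normal example completeness fails for a finitely supported instrument once there are two regressors. They leave inference, and the optimality of their rates in general, open. Loh (2019) proves generic global identification for a single equation.

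We show that feedback, once it is modelled as in (1.1), supplies information. There are two main results.

First, one binary variable can identify any number of equations. For almost every error density, the data determine the equilibrium that each unit would have reached under the other value of $W$. A rank condition then identifies the structural functions up to constants (Theorem 2.1). Shifting the intercept of one equation can be enough to identify all $J$ (Corollary 2.2).

Second, feedback removes two dimensions from the estimation problem. For generic, sufficiently smooth structures, the local minimax rate for a contrast $\varphi_{j,w}(x)-\varphi_{j,w}(x')$ between nearby points is

$$
\delta_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-s/(2s+d-2)},&d\ge3\end{cases} \tag{1.2}
$$

(Theorem 4.3). With $d$ exogenous regressors the rate would be $n^{-s/(2s+d)}$ (Stone, 1980). Without feedback that regression rate cannot be beaten. If only one equation is used and the densities are smooth and rapidly decreasing, no polynomial rate holds uniformly (Proposition 4.4).

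The gain arises because the Jacobian of the system contains the gradients of the structural functions. A similar effect gives root-$n$ rates for a univariate transformation of an outcome (Horowitz, 1996). Here the difficulty is that $2J$ unknown gradients enter one scalar equation. Theorem 4.2 separates them without losing derivatives.

Matzkin (2008) and Berry and Haile (2018) identify simultaneous systems using a continuously varying instrument for each equation. They allow more general equations than (1.1), so the results are not nested. Binary instruments identify triangular models (D'Haultfœuille and Février, 2015; Torgovitsky, 2015; Gunsilius, 2026), and Sunada (2026) attains the regression rate in a separable triangular model. Simultaneous systems admit the control functions used there only under special restrictions (Blundell and Matzkin, 2014). Mooij et al. (2011) study feedback with mutually independent errors. The idea that nonlinearity can replace exclusion restrictions goes back to Fisher (1961), for known functional forms.

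Section 2 treats identification, Section 3 defines the estimator, and Section 4 gives its properties. Proofs are in the Appendix.

**Notations.** We write $y_{-j}$ for $y$ without its $j$th coordinate, $y_I$ for its coordinates in a set $I$, and $e_k$ for the $k$th unit vector. $H^\gamma$ is the $L^2$ Sobolev space of order $\gamma$; on a ball it carries the restriction norm. The norm $\|f\|_{C^k}$ is the largest essential supremum of the derivatives of order at most $k$. Constants $c,C$ may change from line to line. Throughout, $m=2J^2$ and $P(W=1)\in(0,1)$ is fixed.

## 2. Global identification under simultaneity

Let $\varphi_w(y)=(\varphi_{j,w}(y_{-j}))_{j\le J}$ and $R_w(y)=y-\varphi_w(y)$. A system $\varphi$ is *admissible* if it is of class $C^{m+1}$ and $R_0,R_1$ are diffeomorphisms of $\mathbb R^J$. The equilibrium $Y=R_W^{-1}(U)$ is then unique, and its density given $W=w$ is

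$$
f_w=(g\circ R_w)\,|\det DR_w|. \tag{2.1}
$$

The *identified set* consists of all admissible $\tilde\varphi$ with $Y-\tilde\varphi_W(Y)\perp W$. These competitors need not be close to $\varphi$ or obey any exclusion restriction.

The map $\Gamma_w=R_{1-w}^{-1}\circ R_w$ sends a unit's equilibrium in regime $w$ to its equilibrium in the other regime. Define

$$
v^{k,w}(y)=D\Gamma_w(y)^{-1}e_k .
$$

Moving $y$ in this direction changes only the $k$th coordinate of the counterfactual equilibrium.

To give a meaning to "almost every density", fix any positive density $g_*$ and set

$$
g_\theta(u)\propto g_*(u)\exp\{e^{-|u|^2}P_\theta(u)\},
$$

where $P_\theta$ is the polynomial of degree at most $2m+1$ with coefficient vector $\theta$. Null sets refer to Lebesgue measure on $\theta$.

**Theorem 2.1.** *Let $\varphi$ be admissible and of class $C^{m+2}$, and let $g_*\in C^{m+1}$. For almost every $\theta$, the following hold when $g=g_\theta$.*

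*(a) An admissible system $\varphi+h$ belongs to the identified set if and only if*

$$
h_{j,1}(\Gamma_0(y)_{-j})=h_{j,0}(y_{-j})\quad\text{for all } j \text{ and } y. \tag{2.2}
$$

*Equivalently, it has the same counterfactual map as $\varphi$.*

*(b) If the vectors $\{v^{j,w}_{-j}(y):y_{-j}=x\}$ span $\mathbb R^d$, then $\nabla\varphi_{j,w}(x)$ is globally identified.*

Part (b) is the rank condition of the model. In a linear system $v^{j,w}$ is constant, so it supplies at most one direction. In a nonlinear system it turns as $y_j$ varies, and it can supply all $d$.

We shall also perturb the structural functions. Put $y^w=R_w^{-1}(0)$. Let $\mathcal Q$ be the space of tuples $Q=(Q_1,\dots,Q_J)$ of polynomials on $\mathbb R^d$ such that $Q_j$ vanishes at $y^0_{-j}$ and $y^1_{-j}$. Their degree is bounded by a sufficiently large number depending only on $J$. Set

$$
\varphi^Q_{j,w}(x)=\varphi_{j,w}(x)+e^{-|x|^2}Q_j(x).
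$$

This changes neither the points $y^w$ nor the direct effect $\varphi_{j,1}-\varphi_{j,0}$ of the instrument.

**Corollary 2.2 (One shifter).** *Let $\Pi$ have zero diagonal, let $I-\Pi$ be invertible, and let $(I-\Pi)^{-1}e_1$ have at least two nonzero entries. Let $g_*$ be a nondegenerate normal density, and consider*

$$
Y_j=\sum_k\Pi_{jk}Y_k+e^{-|Y_{-j}|^2}Q_j(Y_{-j})+W\,\mathbf 1\{j=1\}+U_j .
$$

*For almost every small $Q\in\mathcal Q$ and, given $Q$, almost every $\theta$, all $J$ structural functions are globally identified on $\mathbb R^d$ up to additive constants.*

## 3. Estimation

For a candidate $\tilde\varphi$, the residuals in regime $w$ have density

$$
g_w^{\tilde\varphi}=(f_w/|\det D\tilde R_w|)\circ\tilde R_w^{-1}.
$$

Independence is the equation $T(\tilde\varphi):=g_1^{\tilde\varphi}-g_0^{\tilde\varphi}=0$.

For a direction $h=(h_{j,w})$, put $E_w=h_w\circ R_w^{-1}$ and $A=E_1-E_0$. The derivative of $T$ at the truth is

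$$
Lh=\operatorname{div}(gA)=g\,(S_1\circ R_1^{-1}-S_0\circ R_0^{-1})+\nabla g\cdot A, \tag{3.1}
$$

where

$$
S_w(y)=\operatorname{tr}\{DR_w(y)^{-1}Dh_w(y)\}=\sum_j a_{j,w}(y)\cdot\nabla h_{j,w}(y_{-j}). \tag{3.2}
$$

Here $a_{j,w}$ is the $j$th column of $DR_w^{-1}$ without its $j$th entry. It is the response of the regressors of equation $j$ to the error $U_j$, so it measures feedback.

Place the origin at the point of interest and absorb constants into $U$, so that $\varphi_0(0)=0$ and $y^0=0$. Fix an integer $s$. Let $\Theta_M$ be the class of systems with

$$
\varphi_0(0)=0,\qquad |\varphi_1(0)|\le M,\qquad \|D\varphi_w\|_{C^{s-1}}\le M,\qquad |\det DR_w|\ge1/M .
$$

Each $R_w$ is a diffeomorphism by Hadamard's global inverse theorem. The class is compact for local $C^{s-1}$ convergence.

The target is $\tau=\varphi_{j,w}(x)-\varphi_{j,w}(x')$. We split an IID sample of size $2n$ into halves and fix a ball $B$ centered at $0$ in the space of errors. All kernels are smooth, of order $s$, and supported in the unit ball.

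1. From the first half, compute kernel estimators $\hat f_w$ with bandwidth $n^{-1/s}$. Substitute them for $f_w$ to obtain $\hat g_w^{\tilde\varphi}$ and $\hat T$.

2. Let $\hat\varphi$ minimize the lower semicontinuous criterion $\|\hat T(\tilde\varphi)\|_\infty$ over $\Theta_M$. This is a minimum distance from independence, as in Manski (1983).

3. Build $\hat L$ from $\hat\varphi$ and $\hat g=\hat g_0^{\hat\varphi}$ by (3.1). Regard $L$ and $\hat L$ as operators from $\mathcal H=H^{J+2}(\mathbb R^d)^{2J}$ to $L^2(B)$.

4. In the second half, compute the residuals of $\hat\varphi$. Let $\hat\mu$ be their empirical law given $W=1$ minus their empirical law given $W=0$. Let $\hat b\in\mathcal H$ represent the functional $h\mapsto\int_B\hat Lh\,d\hat\mu$.

5. With $\hat c=(1+\|\hat L\|^2)^{-1}$, run $N=\lceil\sqrt n\rceil$ LF steps:
$$
h^{(i+1)}=h^{(i)}+\hat c\,(\hat b-\hat L^*\hat Lh^{(i)}),\qquad h^{(0)}=0 .
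$$

6. For a kernel $K$ on $\mathbb R^d$, put $K_\lambda=\lambda^dK(\lambda\,\cdot)$ and define
$$
\ell(h)=(K_\lambda*h_{j,w})(x)-(K_\lambda*h_{j,w})(x'),\qquad \hat\tau=\ell(\hat\varphi-h^{(N)}).
$$

Identify $\ell$ with its representer in $\mathcal H$, and put

$$
\hat G=\hat c\sum_{i<N}(I-\hat c\hat L^*\hat L)^i,\qquad \hat\eta=\hat L\hat G\ell,
$$

with $\hat\eta=0$ outside $B$. Then $\ell(h^{(N)})=\int\hat\eta\,d\hat\mu$ is a difference of two sample means. Let $\widehat{se}$ be its usual two-sample standard error.

## 4. Asymptotic properties

We work near a reference structure $(\varphi^\circ,g^\circ)$, which the estimator does not know. The points $y^w$ are those of this structure.

**Assumption 4.1 (Smoothness).** $\varphi^\circ\in\Theta_{M'}$ for some $M'<M$. The density $g^\circ$ is positive, $\|g^\circ\|_{C^s}<\infty$, and $\sqrt{g^\circ}(u)+|\nabla\sqrt{g^\circ}(u)|\le C/(1+|u|)$. Finally, $s\ge s_0(J)$, a threshold that depends only on $J$.

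The nondegeneracy conditions involve three finite matrices.

The first is the $d\times d$ matrix $\Omega^w_{jk}(y)$ with rows $\partial_{y_j}^lv^{k,w}_{-j}(y)$, for $l=0,\dots,d-1$.

For the second, call $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_J$ a *grid* if each $\mathcal G_k$ consists of $J^2$ real numbers, and write $\mathcal G_I=\prod_{k\in I}\mathcal G_k$. For a nonempty proper subset $I\subset\{1,\dots,J\}$, consider the linear system

$$
\sum_{j\in I}a_{j,w}(y^w_{I^c},t)\cdot q_j(t_{-j})=0,\qquad t\in\mathcal G_I. \tag{4.1}
$$

Its unknowns are the vectors $q_j(t_{-j})\in\mathbb R^d$, for $j\in I$ and $t_{-j}\in\mathcal G_{I\setminus j}$. The grid is *determining* in regime $w$ if (4.1) has only the zero solution for every such $I$.

The third is the matrix $\Lambda(u)$ that maps the derivatives of order at most $m+1$ of the $h_{j,w}$, taken at $R_w^{-1}(u)_{-j}$, to the derivatives of order at most $m$ of $Lh/g$ at $u$. Its entries are rational functions of the derivatives of orders $1,\dots,m+1$ of the $\varphi_{j,w}$ and of $\log g$. Its *generic rank* is its largest rank as these derivatives vary freely.

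**Assumption 4.2 (Nondegeneracy).** At the reference structure:

(i) $\Omega^w_{jk}(y^w)$ is invertible for all $j,k,w$;

(ii) for each $w$, every neighborhood of $y^w$ contains a grid that is determining in regime $w$;

(iii) $\Lambda(0)$ has its generic rank;

(iv) the identified set is as in Theorem 2.1(a).

These conditions hold generically, whichever equations the instrument enters.

**Proposition 4.1.** *Let $(\varphi,g_*)$ satisfy Assumption 4.1, and let $y^1$ differ from $y^0$ in at least two coordinates. For almost every small $Q\in\mathcal Q$ and, given $Q$, almost every $\theta$, the structure $(\varphi^Q,g_\theta)$ satisfies Assumptions 4.1 and 4.2.*

Let $\mathcal N_\varepsilon$ be the set of structures $(\varphi,g)$ with $\varphi\in\Theta_M$ and $\|\varphi-\varphi^\circ\|_{C^s}+\|g-g^\circ\|_{C^s}\le\varepsilon$. The next result shows that inverting $L$ gains a derivative.

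**Theorem 4.2 (Stability).** *Let Assumptions 4.1 and 4.2 hold, and let $B$ be small enough. There are $\varepsilon>0$, $C<\infty$ and open balls $D_{j,w}$ centered at $y^w_{-j}$ such that*

$$
\sum_{j,w}\|\nabla h_{j,w}\|_{L^2(D_{j,w})}\le C\,\|Lh\|_{L^2(B)}
$$

*for all structures in $\mathcal N_\varepsilon$ and all $h\in\mathcal H$.*

**Theorem 4.3 (Rates and inference).** *Under the same conditions, let $\varepsilon>0$ be small enough and let $x\ne x'$ lie in $D_{j,w}$. Put $\lambda_n=n^{1/(2s+d-2)}$, and let $\delta_n$ be as in (1.2).*

*(a) If $\lambda=\lambda_n$, then $\hat\tau-\tau=O_p(\delta_n)$ uniformly over $\mathcal N_\varepsilon$.*

*(b) For some $c>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal N_\varepsilon}P(|\tilde\tau-\tau|\ge c\,\delta_n)>0,
$$

*where the infimum is over all estimators. This remains true if $g$, the direct effects of $W$, and all other equations are known.*

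*(c) If $\lambda=\lambda_n\log n$, then $(\hat\tau-\tau)/\widehat{se}$ converges in distribution to $N(0,1)$, uniformly over $\mathcal N_\varepsilon$.*

The theorem needs no source condition and no initial value close to the truth. The last result shows that the gain requires both feedback and the use of the other equations.

**Proposition 4.4.** *Fix $x\ne x'$.*

*(a) Let Assumption 4.1 hold, and suppose that no function in $\varphi^\circ$ depends on $y_j$. For every $\varepsilon>0$, the lower bound of Theorem 4.3(b) holds for equation $j$ with $n^{-s/(2s+d)}$ in place of $\delta_n$.*

*(b) Let $Y_1=\psi(X)+U_1$ with $U_1\perp W$ under a law $P$, and let $(X,U_1)$ have a Schwartz density in each regime. For every $\alpha>0$ there are functions $h_n$ and laws $P_n$ under which $Y_1-(\psi+h_n)(X)\perp W$, such that $\|h_n\|_{C^s}\to0$, $|h_n(x)-h_n(x')|\asymp n^{-\alpha}$, and $\|P_n^{\otimes n}-P^{\otimes n}\|_{TV}\to0$.*

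## 5. Conclusions

In generic smooth systems with additive errors, one binary instrument can do the work for which the order condition requires many. Feedback then makes local structural contrasts estimable faster than in an exogenous regression.

Additivity in every equation is central to the argument. The identification theorem excludes a null set of densities, the rates are local, and the threshold $s_0(J)$ given by the proof is large. We have not studied the computational cost of the initial minimization.

## Appendix

### A.1. Proofs for Section 2

We use a transversality count of the kind found in Golubitsky and Guillemin (1973). Since $m=2J^2$,

$$
N_0:=2J\binom{m+J}{J-1}<\frac{m+1}{J}\binom{m+J}{J-1}=\binom{m+J}{J}=:N_1 .
$$

Here $N_0$ counts the derivatives of order at most $m+1$ of $2J$ functions of $d$ variables. $N_1$ counts the derivatives of order at most $m$ of one function of $J$ variables.

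**Lemma A.1.** *Let $\mathcal Z\subset\mathbb R^{N_0}$ be open. Let $F:\mathcal Z\times\mathbb R^q\to\mathbb R^{N_1}$ be $C^1$, and affine and onto in its second argument. For almost every $\theta$, the map $F(\cdot,\theta)$ has no zero.*

*Proof.* The zero set is a $C^1$ manifold of dimension $q+N_0-N_1<q$, so its projection on $\mathbb R^q$ is null. ∎

**Proof of Theorem 2.1.** Let $\tilde\varphi=\varphi+h$. We have $\tilde R_1\circ\Gamma_0=R_0-h_1\circ\Gamma_0$ and $\tilde R_0=R_0-h_0$. Thus (2.2) is equivalent to $\tilde\Gamma_0=\Gamma_0$. When it holds, $\tilde R_W(Y)$ is a function of $U$ alone, so $\tilde\varphi$ is in the identified set.

Conversely, let $\tilde\varphi$ be in the identified set. Then $\tilde\Gamma_0$ transports $f_0$ to $f_1$, so

$$
\log f_0-\log f_1\circ\tilde\Gamma_0-\log|\det D\tilde\Gamma_0|=0. \tag{A.1}
$$

Suppose that $y':=\tilde\Gamma_0(y)\ne\Gamma_0(y)$ for some $y$. Let $z$ list $y$, $y'$, and the derivatives of orders $1,\dots,m+1$ of each $\tilde\varphi_{j,0}$ at $y_{-j}$ and of each $\tilde\varphi_{j,1}$ at $y'_{-j}$. It has $N_0$ entries. It lies in the open set $\mathcal Z$ on which both Jacobians are invertible and $R_0(y)\ne R_1(y')$.

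Differentiating $\tilde R_1\circ\tilde\Gamma_0=\tilde R_0$ expresses the derivatives of $\tilde\Gamma_0$ at $y$, up to order $m+1$, as smooth functions of $z$. The derivatives of (A.1) at $y$, up to order $m$, therefore read $F(z,\theta)=0$ for a $C^1$ map $F$. The normalizing constant of $g_\theta$ cancels, so $F$ is affine in $\theta$.

It is also onto. Take $P_\theta=l^{m+1}P$, where $l$ is affine with $l(R_1(y'))=0$ and $l(R_0(y))=1$, and where $\deg P\le m$. The contribution through $f_1$ vanishes to order $m$. The contribution through $f_0$ has arbitrary derivatives up to order $m$. Lemma A.1 now proves (a).

For (b), write (2.2) as $h_{j,w}(y_{-j})=h_{j,1-w}(\Gamma_w(y)_{-j})$. The right side has zero derivative along $v^{j,w}$. Hence $v^{j,w}_{-j}(y)\cdot\nabla h_{j,w}(x)=0$ whenever $y_{-j}=x$, and the rank condition gives $\nabla h_{j,w}(x)=0$. ∎

**Proof of Corollary 2.2.** By Proposition 4.1, proved next, $\det\Omega^w_{jj}(y^w)\neq0$ for almost every small $Q$. This determinant is real analytic on $\mathbb R^J$, so it is nonzero on a dense set. The rank condition of Theorem 2.1(b) thus holds for a dense set of $x$. Continuity of the gradients completes the proof. ∎

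### A.2. Proof of Proposition 4.1

Assumption 4.1 is preserved for small $Q$ and all $\theta$. Part (iv) of Assumption 4.2 follows from Theorem 2.1.

*Parts (i) and (iii).* The hypothesis gives $y^0_{-j}\ne y^1_{-j}$ for every $j$. By Hermite interpolation, the affine map from $Q$ to the derivatives of orders $1,\dots,m+1$ of all $\varphi^Q_{j,w}$ at $y^w_{-j}$ is onto. So is the map from $\theta$ to the derivatives of those orders of $\log g_\theta$ at $0$. A nonzero rational function of these derivatives is therefore nonzero almost everywhere. This proves (iii).

For (i), it suffices to give one choice of derivatives with $\det\Omega^w_{jk}\ne0$. Translate both base points to $0$. Take $\varphi_w=0$ and $\varphi_{l,1-w}=\epsilon\phi_l$, with $\phi_l(0)=0$. The $k$th entry of $v^{k,w}$ is then $1$. Its other entries are $-\epsilon\,\partial_k\phi_l(y)+O(\epsilon^2)$, and this expansion can be differentiated.

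For $l\notin\{j,k\}$, choose $\partial_k\phi_l=y_j^{i(l)}$. Let the exponents run through $0,\dots,d-1$ if $k=j$, and through $1,\dots,d-1$ if $k\ne j$. After rescaling its columns, $\Omega^w_{jk}$ converges as $\epsilon\to0$ to the Wronskian matrix of $1,y_j,\dots,y_j^{d-1}$, in some order. That matrix is invertible.

*Part (ii).* Fix $w$, a grid and $I$. Let $r_k(t)$ be the $k$th row of $DR_w(y^w_{I^c},t)$. Its $k$th entry is $1$. Extend $q_j$ to $\mathbb R^J$ by a zero in position $j$. After multiplication by $\det DR_w$, equation (4.1) becomes

$$
\sum_{j\in I}\det(r_1,\dots,r_{j-1},q_j,r_{j+1},\dots,r_J)=0. \tag{A.2}
$$

For $j\in I$, the row $r_j$ depends only on $t_{-j}$. For $k\notin I$, there is a separate row $r_k(t)$ for every $t$. Hermite interpolation lets $Q$ prescribe the off-diagonal entries of all these rows freely. Treat these entries as indeterminates. We show that (A.2) has full column rank over the field of rational functions in them.

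There are $J^{2|I|}$ equations and only $|I|\,d\,J^{2|I|-2}$ unknowns. So some equation lies in the span of the others. Permuting the elements of each $\mathcal G_k$ permutes the indeterminates and unknowns, and acts transitively on the equations. Hence *every* equation lies in the span of the others.

The rows $r_k(t)$ with $k\notin I$ occur only in the equation at $t$. Expand that equation as a polynomial in their entries. The span of the other equations is defined over the field of the remaining indeterminates, so it contains each coefficient of this polynomial. By multilinearity, any solution therefore satisfies (A.2) with arbitrary vectors in place of these rows.

Consequently, the sum over $j\in I$ of the exterior products $\bigwedge_{l\in I}r_l$, with $r_j$ replaced by $q_j$, is zero. Taking the exterior product with $r_j$ gives

$$
q_j(t_{-j})\in\operatorname{span}\{r_l(t):l\in I\}.
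$$

Now vary $t_j$. The vectors $q_j$ and $r_j$ stay fixed, while the other $|I|-1\le J-2$ rows are replaced by new indeterminates. A vector that is defined over the earlier indeterminates and is not proportional to $r_j$ lies outside the new span. So each new value of $t_j$ lowers the dimension of the intersection of the spans, until only the line through $r_j$ remains. There are $J^2$ values, so $q_j$ is a multiple of $r_j$. Comparing $j$th entries gives $q_j=0$.

Some maximal minor of (A.2) is thus a nonzero polynomial, and the grid is determining for almost every small $Q$. Apply this to a sequence of grids shrinking to $y^w$. ∎

### A.3. Proof of Theorem 4.2

We first recover the gradients with a loss of derivatives, and then regain the derivatives in finitely many steps.

The gain comes from a velocity averaging lemma. Its method is that of Golse et al. (1988) and DiPerna, Lions and Meyer (1991). We prove the version needed here.

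**Lemma A.2.** *Let $V=a(x,t)\cdot\nabla_x+b(x,t)\partial_t$ have $C^d$ coefficients on a compact box in $\mathbb R^d\times\mathbb R$. Suppose that the matrix with rows $a,\partial_ta,\dots,\partial_t^{d-1}a$ is invertible throughout the box. For every $C^1$ function $f$ supported inside the box,*

$$
\Big\|\int f(\cdot,t)\,dt\Big\|_{H^{1/(11d)}}\le C(\|f\|_{L^2}+\|Vf\|_{L^2}).
$$

*The constant depends only on the box and on bounds for the coefficients and the inverse matrix.*

*Proof.* Recall the van der Corput estimate: if $|\phi^{(l)}|\ge1$ on an interval and $l\ge1$, then $\{|\phi|\le\epsilon\}$ has measure at most $C_l\epsilon^{1/l}$ there (Carbery, Christ and Wright, 1999). For a unit vector $\omega$, the $t$-interval splits into a bounded number of pieces, on each of which some derivative of $\omega\cdot a(x,\cdot)$ of order below $d$ is bounded away from zero. Hence, uniformly in $x$ and $\omega$,

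$$
|\{t:|\omega\cdot a(x,t)|\le\epsilon\}|\le C\epsilon^{1/d}. \tag{A.3}
$$

Take a smooth partition of unity $\chi_\nu(x)$ at scale $\epsilon^2$, with bounded overlap and centers $x_\nu$. Put $f_\nu=\chi_\nu f$ and $a_\nu(t)=a(x_\nu,t)$. Let $N_\nu$ be the $L^2$ norm of $|f|+|Vf|$ over $\operatorname{supp}\chi_\nu\times\mathbb R$. Then

$$
a_\nu\cdot\nabla_xf_\nu=\operatorname{div}_xG_1+\partial_tG_2+G_3, \tag{A.4}
$$

where

$$
G_1=(a_\nu-a)f_\nu,\qquad G_2=-bf_\nu,\qquad G_3=Vf_\nu+(\operatorname{div}_xa+\partial_tb)f_\nu .
$$

Their $L^2$ norms are at most $C\epsilon^2N_\nu$, $CN_\nu$ and $C\epsilon^{-2}N_\nu$.

Take the Fourier transform in $x$, with frequency $\xi$. Split the $t$-integral of the transform of $f_\nu$ by a smooth cutoff $\beta(a_\nu\cdot\xi/(\epsilon|\xi|))$, where $\beta=1$ on $[-1,1]$ and $\beta=0$ outside $[-2,2]$. Bound the first part by Cauchy–Schwarz and (A.3). In the second part, use (A.4) and integrate the $G_2$ term by parts. The multiplier $(1-\beta)/(a_\nu\cdot\xi)$ is $O(1/(\epsilon|\xi|))$, and its $t$-derivative is $O(1/(\epsilon^2|\xi|))$.

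On $\{|\xi|\ge\epsilon^{-4}\}$, the transform of $\bar f_\nu=\int f_\nu\,dt$ thus has $L^2$ norm at most

$$
C(\epsilon^{1/(2d)}+\epsilon+\epsilon^2+\epsilon)N_\nu .
$$

For a translation $z$ with $|z|=\epsilon^5$, the lower frequencies contribute at most $C\epsilon N_\nu$ to $\|\bar f_\nu(\cdot+z)-\bar f_\nu\|_{L^2}$. The supports of these differences have bounded overlap. Summing over $\nu$, we find that $\bar f=\int f\,dt$ satisfies

$$
\|\bar f(\cdot+z)-\bar f\|_{L^2}\le C|z|^{1/(10d)}(\|f\|_{L^2}+\|Vf\|_{L^2}).
$$

The characterization of fractional Sobolev norms by differences gives the claim. ∎

By density we may take $h$ smooth. Put $p_{j,w}=\nabla h_{j,w}$ and $\bar m=m+d$. Let $\|p\|_{\gamma,\rho}$ be the sum of the $H^\gamma$ norms of the $p_{j,w}$ on the balls of radius $\rho$ about $y^w_{-j}$.

Choose $B$ and $\varepsilon$ so that Assumption 4.2(i) and (iii) hold uniformly at all points corresponding to $u\in2B$, for all structures in $\mathcal N_\varepsilon$. This is possible because both conditions are open.

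**Step 1: a differential left inverse.** The use of such inverses for generic operators follows Gromov (1986).

Fix the derivatives of $\varphi$, and consider derivatives of $h$ for which $A(u)\ne0$. They form an open subset of $\mathbb R^{N_0}$. The derivatives of

$$
Lh/g=\operatorname{div}A+A\cdot\nabla\log g
$$

at $u$, up to order $m$, are an affine function of the derivatives of $\log g$. This function is onto, as one sees in local coordinates in which $A$ is constant. By Lemma A.1, for almost all derivatives of $\log g$, every element of $\ker\Lambda(u)$ has $A(u)=0$.

On the open set where $\Lambda$ has its generic rank, its kernel and its pseudo-inverse vary smoothly. The implication therefore holds on that whole set, and the pseudo-inverse gives

$$
A=\sum_{|\beta|\le m}c_\beta\,\partial^\beta Lh\quad\text{on }2B. \tag{A.5}
$$

Next, $v^{j,w}\cdot\nabla(A_j\circ R_w)=\pm v^{j,w}_{-j}\cdot p_{j,w}$. Differentiate this up to $d-1$ times in $y_j$, and invert $\Omega^w_{jj}$. With (A.5), this gives

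$$
p_{j,w}(y_{-j})=\sum_{|\beta|\le\bar m}c_{\beta,j,w}(y)\,(\partial^\beta Lh)(R_w(y))\quad\text{when }R_w(y)\in2B. \tag{A.6}
$$

For $s_0$ large enough, all coefficients are uniformly bounded in $C^{\bar m}$. Multiply (A.6) by a test function of $y_{-j}$ and a fixed bump in $y_j$, and integrate by parts. Treat (A.5) in the same way. For small $\rho$ we obtain

$$
\|p\|_{-\bar m,\rho}+\|A\|_{H^{-\bar m}(B)}\le C\|Lh\|_{L^2(B)}. \tag{A.7}
$$

**Step 2: a reproducing formula within a regime.** Fix $w$ and drop it from the subscripts. Choose a determining grid in a prescribed small neighborhood of $y^w$. For nonempty $I$, let $P_I$ be the list of values $p_j(y_{I^c},t_{-j})$, for $j\in I$ and $t\in\mathcal G_I$. By (3.2),

$$
\sum_{j\in I}a_j(y_{I^c},t)\cdot p_j(y_{I^c},t_{-j})
=S(y_{I^c},t)-\sum_{k\notin I}a_k(y_{I^c},t)\cdot p_k(y_{I^c\setminus k},t).
$$

The values of $p_k$ on the right belong to $P_{I\cup\{k\}}$. For proper $I$, the matrix on the left has a left inverse. This inverse depends smoothly on the entries, and it persists under small changes of $y$, of the grid and of the structure.

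Use downward induction on $|I|$. It expresses $P_{\{j\}}=p_j(y_{-j})$ linearly in the values $S(y_{I^c},t)$ with $I\ni j$, and in the values of the $p_k$ on the grid itself. The coefficients depend on $y_{-j}$ and on the grid. Average this identity over small translations of the grid, using a smooth probability density. For $y_{-j}$ near $y^w_{-j}$, we get

$$
p_j(y_{-j})=\sum_{I\ni j}\int k_I(y_{-j},t_I)\,S(y_{I^c},t_I)\,dt_I+\sum_l\int k'_l(y_{-j},x)\,p_l(x)\,dx. \tag{A.8}
$$

After a cutoff in $y_{-j}$, the kernels are supported in the prescribed neighborhood and are uniformly bounded in $C^{\bar m+1}$.

Write $\mathcal K_I$ for the operator with kernel $k_I$. Its adjoint is bounded on $H^0,\dots,H^{\bar m+1}$. By duality and interpolation, $\mathcal K_I$ preserves $H^\gamma$ for $-\bar m-1\le\gamma\le0$. In the same range, composition with $R_w$, $\Gamma_w$, their inverses or a coordinate projection preserves $H^\gamma$ locally.

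**Step 3: terms from the other regime are smoothed.** By (3.1),

$$
S_w=S_{1-w}\circ\Gamma_w\pm(Lh/g-A\cdot\nabla\log g)\circ R_w. \tag{A.9}
$$

Insert this into (A.8). The first term produces the operators

$$
p_{k,1-w}\longmapsto\mathcal K_I\big[(a_{k,1-w}\cdot p_{k,1-w})\circ\Gamma_w\big]. \tag{A.10}
$$

The function $p_{k,1-w}(\Gamma_w(\cdot)_{-k})$ is constant along $v^{k,w}$, and $\mathcal K_I$ integrates over coordinate $j$. Hold fixed the arguments $y_{I\setminus j}$ of the kernel, and apply Lemma A.2 to the integrand with $V=v^{k,w}\cdot\nabla$. Its hypothesis is the invertibility of $\Omega^w_{jk}$. Integrating over the remaining coordinates in $I$ preserves the bound. Derivatives in $y_{I\setminus j}$ fall on the kernel.

Hence (A.10) maps $L^2$ to $H^{1/(11d)}$. It also preserves $H^{-\bar m-1}$. By interpolation, it maps $H^\gamma$ to $H^{\gamma+\kappa}$ for $-\bar m\le\gamma\le0$, where

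$$
\kappa=\frac1{11d(\bar m+1)} .
$$

The remaining terms are simpler. The term in $Lh$ is bounded in $L^2$. The operators with kernels $k'_l$ map $H^{-\bar m}$ to $L^2$. For the term in $A$, use the interior estimate

$$
\|\chi A\|_{H^{\gamma+1}}\le C(\|\chi'\nabla A\|_{H^\gamma}+\|\chi'A\|_{H^{-\bar m}}),
$$

where $\chi,\chi'$ are cutoffs and $\chi'=1$ near the support of $\chi$. The first norm on the right is controlled by the $H^\gamma$ norms of the $p_{j,w}$, and the second by (A.7).

Thus, for every small $\rho$, there is $\rho'>0$ such that

$$
\|p\|_{\gamma+\kappa,\rho'}\le C\big(\|Lh\|_{L^2(B)}+\|p\|_{\gamma,\rho}\big),\qquad-\bar m\le\gamma\le-\kappa .
$$

Start from (A.7) and apply this inequality $\bar m/\kappa$ times. This bounds $\|p\|_{0,\rho''}$ for some $\rho''>0$. Only finitely many grids are used, so one $\varepsilon>0$ serves for all steps. ∎

### A.4. Proof of Theorem 4.3

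All stochastic bounds are uniform over $\mathcal N_\varepsilon$. We enlarge $s_0(J)$ finitely many times. The construction in A.3 places each $D_{j,w}$ inside the projection of $R_w^{-1}(B)$. The correction of an initial estimator on a separate sample follows the scheme of Bickel (1982).

**Step 1: the quadratic remainder.** Let $\varphi+h\in\Theta_M$, and put $E=(E_0,E_1)$. If $l\le\bar m$ and $e=\|E\|_{C^{l+2}(2B)}$ is small, then

$$
\|T(\varphi+h)-Lh\|_{C^l(2B)}\le Ce^2. \tag{A.11}
$$

To see this, note that the residual in regime $w$ is $\Psi_w(U)$, where $\Psi_w=\mathrm{id}-E_w$ has a uniformly Lipschitz inverse. So $\Psi_w^{-1}(2B)$ lies within distance $Ce$ of $2B$. The derivatives of $E$ of order $l+3$ are uniformly bounded, so its $C^{l+2}$ norm on this enlarged set is still $O(e)$. Taylor expansion now gives, in $C^l(2B)$,

$$
g_w^{\varphi+h}=\frac{g}{\det(I-DE_w)}\circ\Psi_w^{-1}=g+\operatorname{div}(gE_w)+O(e^2).
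$$

Subtracting the two regimes proves (A.11).

**Step 2: the initial estimator.** Let $b=n^{-1/s}$ be the bandwidth. The bias of $\hat f_w$ is $O(b^{s-2})$ in $C^1$. Its stochastic part is $O_p(n^{-1/2}b^{-3J/2-1})$ in $H^{J+1}(\mathbb R^J)$, which embeds in $C^1$. For large $s$, therefore,

$$
\|\hat f_w-f_w\|_{C^1}=O_p(n^{-9/20}).
$$

The definition of $\hat\varphi$ gives $\|T(\hat\varphi)\|_\infty=O_p(n^{-9/20})$. Since $T(\hat\varphi)$ is bounded in $C^{s-1}$, interpolation gives $\|T(\hat\varphi)\|_{C^{\bar m}}=O_p(n^{-2/5})$.

Now take $h=\hat\varphi-\varphi$. The normalization gives $E_0(0)=0$. Hence (A.5) and (A.6) imply

$$
\|E\|_{C^0(2B)}\le C\|Lh\|_{C^{\bar m}(2B)}. \tag{A.12}
$$

We claim that $\|E\|_{C^0(2B)}$ is below any prescribed constant once $\varepsilon$ and $\|T(\hat\varphi)\|_\infty$ are small enough. Otherwise, compactness of $\Theta_M$ would give an element of the identified set of the reference structure with $E\ne0$ on $2B$. Assumption 4.2(iv) gives $A=0$ for this element, hence $Lh=0$. This contradicts (A.12).

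Combine (A.11), (A.12) and interpolation between $C^0$ and $C^s$. With probability tending to one,

$$
\|E\|_{C^0(2B)}\le O_p(n^{-2/5})+C\|E\|_{C^0(2B)}^{3/2}.
$$

The claim lets us absorb the last term. A further interpolation gives $\|E\|_{C^{J+2}(2B)}=O_p(n^{-1/3})$.

It follows that $\hat g-g$ and $\hat R_w^{-1}-R_w^{-1}$ are $O_p(n^{-1/3})$ in $C^1(B)$. Since $\mathcal H$ embeds in $C^2$,

$$
\|\hat L-L\|=O_p(n^{-1/3}). \tag{A.13}
$$

Multiply each $h_{j,w}$ by a cutoff that equals one on the projection of $R_w^{-1}(B)$ and is supported in the projection of $R_w^{-1}(2B)$. This gives $\bar h\in\mathcal H$ with $L\bar h=Lh$ on $B$ and, for large $\lambda$, $\ell(\bar h)=\ell(h)$. By (A.11) and (A.13),

$$
\|\bar h\|_{\mathcal H}=O_p(n^{-1/3}),\qquad\|T(\hat\varphi)-\hat L\bar h\|_{L^2(B)}=O_p(n^{-2/3}). \tag{A.14}
$$

**Step 3: proof of (a).** Let $\sigma^2$ equal $1$, $\log\lambda$ or $\lambda^{d-2}$, according as $d=1$, $d=2$ or $d\ge3$. The Fourier transform of $K$ decreases rapidly, so $\|K_\lambda\|_{H^{-1}}\le C\sigma$.

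The functional $\ell$ annihilates constants. Poincaré's inequality and Theorem 4.2 therefore give $|\ell(q)|\le C\sigma\|Lq\|_{L^2(B)}$ for all $q\in\mathcal H$. Hence

$$
\ell=L^*\eta\quad\text{for some }\eta\in L^2(B)\text{ with }\|\eta\|\le C\sigma .
$$

The spectral theorem gives

$$
\|\hat L\hat G\hat L^*\|\le1,\quad\|\hat G\hat L^*\|\le\sqrt N,\quad\|\hat G\|\le N,\quad\|(I-\hat c\hat L^*\hat L)^N\hat L^*\|\le(\hat cN)^{-1/2}.
$$

Write $\ell=\hat L^*\eta+(L-\hat L)^*\eta$, and note that $\ell-\hat L^*\hat\eta=(I-\hat c\hat L^*\hat L)^N\ell$. Using (A.13) and the boundedness of $\hat L:\mathcal H\to L^\infty(B)$, we obtain

$$
\|\hat\eta\|_{L^2}=O_p(\sigma),\qquad\|\hat\eta\|_\infty=O_p(\sigma n^{1/4}),\qquad\|\ell-\hat L^*\hat\eta\|_{\mathcal H}=O_p(\sigma n^{-1/4}). \tag{A.15}
$$

Let $\mu$ be the signed measure with density $T(\hat\varphi)$. Then

$$
\hat\tau-\ell(\varphi)=\langle\ell-\hat L^*\hat\eta,\bar h\rangle+\langle\hat\eta,\hat L\bar h-T(\hat\varphi)\rangle-\int\hat\eta\,d(\hat\mu-\mu).
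$$

Also $|\ell(\varphi)-\tau|\le C\lambda^{-s}$. By (A.14) and (A.15),

$$
\hat\tau-\tau=-\int\hat\eta\,d(\hat\mu-\mu)+O_p(\sigma n^{-7/12})+O(\lambda^{-s}). \tag{A.16}
$$

Condition on the first half of the sample and on the instruments in the second half. The integral is then a difference of centered sample means. The residual densities are bounded, so it is $O_p(\sigma n^{-1/2})$. At $\lambda=\lambda_n$ we have $\sigma n^{-1/2}\asymp\delta_n$ and $\lambda^{-s}=O(\delta_n)$. This proves (a).

**Step 4: proof of (b).** Exchange $x$ and $x'$ if necessary, so that $x\ne0$. Let $\chi$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. For a large fixed $i_0$, define

$$
\phi_\lambda(z)=\begin{cases}\chi(2^{i_0}(z-x)),&d=1,\\ \sigma^{-1}\sum_{i_0\le i\le\log_2\lambda}\chi(2^i(z-x)),&d=2,\\ \sigma\chi(\lambda(z-x)),&d\ge3.\end{cases}
$$

For large $\lambda$, this function vanishes near $0$ and $x'$. It equals a constant of order $\sigma$ within distance $1/\lambda$ of $x$. When $d=2$, the gradients of the summands are supported in disjoint annuli. Direct calculation gives

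$$
\|\phi_\lambda\|_{H^1}\le C,\qquad\|\phi_\lambda\|_{H^{J+2}}\le C\lambda^{J+1},\qquad\|\phi_{\lambda_n}\|_{C^s}\le C\sqrt n .
$$

Add $h=c_0n^{-1/2}\phi_{\lambda_n}$ to both $\varphi^\circ_{j,0}$ and $\varphi^\circ_{j,1}$. For small $c_0$ the new structure lies in $\mathcal N_\varepsilon$, and $\tau$ changes by an amount of order $\delta_n$.

By (2.1) and Assumption 4.1, the change in $\sqrt{f_w}(y)$ is at most

$$
C\,\frac{|h(y_{-j})|+|\nabla h(y_{-j})|}{1+|y|}. \tag{A.17}
$$

The squared Hellinger distance per observation is thus at most $C\|h\|_{H^1}^2\le Cc_0^2/n$. For small $c_0$, the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point argument proves (b).

**Step 5: proof of (c).** Place $\phi_\lambda$ in component $(j,w)$ of $\mathcal H$. By (A.15),

$$
c\sigma\le\ell(\phi_\lambda)=\langle\hat\eta,\hat L\phi_\lambda\rangle+O_p(\sigma n^{-1/4}\lambda^{J+1}).
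$$

The last term is $o_p(\sigma)$ for large $s$. With probability tending to one, $\|\hat L\phi_\lambda\|\le C\|\phi_\lambda\|_{H^1}\le C$, and hence $\|\hat\eta\|_{L^2}\ge c\sigma$.

With probability tending to one, each residual density is also bounded below on $B$ and gives $B$ a probability bounded away from one. Since $\hat\eta$ vanishes outside $B$, its conditional variance in each regime is at least $c\sigma^2$.

By (A.15), $\|\hat\eta\|_\infty=o_p(\sigma\sqrt n)$. The Berry–Esseen theorem therefore gives conditional asymptotic normality of the integral in (A.16). The same bound and Chebyshev's inequality show that the ratio of each sample variance to its conditional counterpart tends to one. Finally, $\lambda^{-s}=o(\sigma n^{-1/2})$ at $\lambda=\lambda_n\log n$. This proves (c). ∎

### A.5. Proof of Proposition 4.4

(a) The $j$th column of $DR_w$ is $e_j$, so its determinant does not depend on $\varphi_{j,w}$. The gradient term in (A.17) disappears. Repeat Step 4 with $h=c_0\lambda^{-s}\chi(\lambda(\cdot-x))$ and $\lambda=n^{1/(2s+d)}$.

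(b) Put $\omega=(x-x')/|x-x'|^2$. For $\nu\in\pi/2+2\pi\mathbb N$, let

$$
h(z)=\nu^{-s-1}\sin\{\nu\,\omega\cdot(z-x')\}.
$$

Then $h(x)-h(x')=\nu^{-s-1}$ and $\|h\|_{C^s}=O(1/\nu)$.

Let $\Delta(z,u)$ be the difference between the two densities of $(X,U_1)$. Independence gives $\int\Delta(z,u)\,dz=0$. The two densities of $U_1-h(X)$ differ by $\int\Delta(z,u+h(z))\,dz$. Expand

$$
\Delta(z,u+\nu^{-s-1}\sin t)=\sum_{l\in\mathbb Z}c_l(z,u)e^{ilt},
$$

set $t=\nu\,\omega\cdot(z-x')$, and integrate over $z$. The term $l=0$ integrates to zero. For $l\ne0$, integrating by parts $k$ times in the direction $\omega$ bounds the $L^1(du)$ norm of the term by $C_k|l\nu|^{-k}$. The two residual laws are therefore within total variation distance $C_k\nu^{-k}$, for every $k\ge2$.

Define a new law by replacing the residual distribution in regime $1$ with that in regime $0$, keeping the conditional law of $X$ given the residual and $W$. It satisfies the model with regression function $\psi+h$, and it is within $C_k\nu^{-k}$ of $P$. Take $\nu\asymp n^{\alpha/(s+1)}$, and choose $k$ so large that $n\nu^{-k}\to0$. ∎
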